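# Line Processes, Euclidean Length, and the Isotropic Restoration of Images

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine which measures of boundary length can be expressed by a homogeneous, finite-state line process on the graph of Geman and Geman. If every nonblank clique has positive energy, as in their models, the least cost of a boundary joining two points is a polygonal norm, up to a bounded error. Isotropy is then impossible, however many edge orientations are allowed. Once nonblank cliques of zero energy are admitted, there is a fixed model in which this cost is Euclidean distance, up to a bounded error. More generally, the norms obtainable with rational potentials, using line configurations that stay near the boundary, are exactly those computable from above. As the lattice is refined, the energies of our Euclidean model Γ-converge to the isotropic Mumford–Shah functional or its piecewise constant version. The results concern minimal energies and MAP estimates. The state space is large, and we make no claim about computational efficiency.

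*Index Terms*—Gibbs distribution, isotropy, line process, MAP estimate, Mumford–Shah functional, surface tension, Wang tiles.

## I. Introduction

Geman and Geman [15] couple the gray levels of a picture to an unobserved *line process*, whose sites lie between the pixels. They suggest that richer hidden layers can substitute for larger neighborhoods. In their last experiment they give the line elements more orientations, in order to find boundaries of general shape. We ask how far this idea can be taken on their own graph.

A natural test is whether a boundary can be charged for its Euclidean length. The continuum counterpart of their model, due to Mumford and Shah [20], does this. The usual lattice models favor certain directions, and the bias survives as the pixels shrink.

We first prove that more orientations cannot remove the bias. If every nonblank clique has positive energy, the unit ball of the boundary cost is a polygon (Theorem A). The proof allows boundaries of any thickness and any branching pattern.

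Our main result is that a finite-state line process can nevertheless be exactly isotropic at large scales. It uses *silent* states, which differ from "off" but do not break the bond between pixels. The construction has three ingredients.

1) Each piece of boundary declares a payment, at the rate of one bit per column.

2) Silent states carry the shape and the payment to a computation. This runs beside the boundary, at zero energy, and checks that the payment covers the length.

3) All potentials are finite, so a single check could be defeated by one defect of bounded cost. The computation therefore releases only *one column* after each successful check, and then starts again. Each defect then saves less than it costs.

The same method produces every norm that is computable from above, and no other norm can arise under the conditions of Section II (Theorem B). It also yields the continuum limit of the energies, and hence of the MAP estimates (Theorem C).

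Section II defines the models and Section III compares them with earlier ones. The construction is given in Section IV and the theorems in Sections V and VI. All proofs are in the Appendix.

## II. Line Models and Boundary Costs

Pixels are the unit squares of $\mathbb Z^2$, and line sites are its edges. The four edges at a vertex form a clique, as in [15].

A *line model* consists of:

- a finite set $\Sigma$ of states, including the state $0$ ("off");
- a subset of $\Sigma\setminus\{0\}$, the *breaking* states;
- a potential $V:\Sigma^4\to[0,\infty)$ with $V(0,0,0,0)=0$;
- a constant $b>0$.

Nonzero states that are not breaking are *silent*. An edge is *broken* if its state is breaking, and *intact* otherwise. If $l$ is off at all but finitely many edges, its energy is

$$U(l)=\sum_{v\in\mathbb Z^2}V(l_{W(v)},l_{E(v)},l_{S(v)},l_{N(v)}),$$

where $W,E,S,N$ denote the west, east, south and north edges at $v$.

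For an $m\times m$ picture $f$, we require $l$ to be off except at edges between two of its pixels. Let $\Delta_e f$ be the difference in gray level across $e$. We consider two priors.

*Case 1 (piecewise constant):* The gray levels lie in a finite set $\Lambda\subset[0,1]$, and

$$U(f,l)=U(l)+b\,\#\{e\text{ intact}:\Delta_e f\ne0\}.\tag{2.1}$$

*Case 2 (piecewise smooth):* The gray levels lie in $\Lambda=[0,1]$, and

$$U(f,l)=U(l)+m\sum_{e\text{ intact}}(\Delta_e f)^2.\tag{2.2}$$

The models of Groups 2 and 3 in [15], read with the sign that favors equal neighbors, belong to Case 1, apart from a constant and terms at the frame. They have no silent states, and $V>0$ on every nonblank clique.

A *drawing* from $0$ to $x\in\mathbb Z^2$ is a configuration $l$ together with a simple lattice path $\gamma$ from $0$ to $x$. In accordance with (2.1), its cost is

$$U(l)+b\,\#\{\text{intact edges of }\gamma\}.$$

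Let $D(x)$ be the infimum of these costs. Let $D_w(x)$ be the infimum when $\gamma$ and all nonzero edges lie within distance $w$ of the segment $[0,x]$. A norm $\tau$ is the *tension* of the model if, as $|x|\to\infty$,

$$D(x)\ge\tau(x)-o(|x|),\qquad D_{\delta|x|}(x)\le\tau(x)+o(|x|)\quad\text{for every }\delta>0.\tag{2.3}$$

The second condition says that the line process need only be active near the boundary.

A norm $\tau$ is *computable from above* if an algorithm can list all pairs $(x,r)\in\mathbb Z^2\times\mathbb Q$ with $\tau(x)<r$.

## III. Related Lattice Models

The failure of the usual discrete segmentation problem to approximate the continuous one is discussed by Kulkarni and Mitter [17]. Chambolle [7] identified the limit for a binary, noninteracting line process: length is measured in the $\ell^1$ norm. Larger neighborhoods reduce the error [3], [8], as do periodic coefficients of growing period [5].

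Chambolle and Kreutz [10] proved that periodic ferromagnetic pair interactions of finite range always give a polyhedral tension. Theorem A is a planar counterpart with hidden states and multisite interactions, and with no ferromagnetic assumption. Its last step uses the familiar decomposition of walks in a periodic graph into cycles; see Fritz [13].

Exact isotropy has been obtained by optimizing over triangulations [9] and by using random lattices [21]. Cai *et al.* [6] assign nonperiodic weights to the square grid so that distances are Euclidean up to $O(|x|^{8/9})$. They use digital lines with bounded pricing error, and absorb that error in the cost of changing lines. Our accounting is similar. Their weights are prescribed edge by edge, whereas ours must come from one homogeneous rule. Our bounded error does not settle their question about fixed weights. We know of no earlier planar model with exactly Euclidean tension that has fixed cliques, finitely many line states and homogeneous potentials.

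Künsch, Geman and Kehagias [18] showed that hidden nearest-neighbor fields approximate general stationary fields as the number of states grows. Here the number of states is fixed.

The simulation of machines by tiles is classical [2], and the linear-space form that we use is close to [19]. Theorem B is analogous to the characterization of entropies by Hochman and Meyerovitch [16]; see also [14] for ground states. Tilings that tolerate sparse errors are constructed in [12]. We need a different guarantee: arbitrarily placed defects must have an effect at most proportional to their number.

## IV. A Self-Checking Line Process

Fix a norm $\tau$ that is computable from above, and an integer $K$ with $\tau\le K$ on $[-1,1]^2$. Let $\tau_j$ be the norm whose unit ball is the convex hull of $K^{-1}[-1,1]^2$ and the points $\pm x/r$ from the first $j$ listed pairs. Then $\tau_j\le K$ on $[-1,1]^2$, and $\tau_j\downarrow\tau$ uniformly on bounded sets.

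A *letter* is a pair $(s,c)\in\{-1,0,1\}\times\{0,1\}$. It records a boundary displacement $(1,s)$ and a payment $Kc$. A word is *$\tau$-paid* if, for every $k$, each block of $k$ consecutive letters satisfies

$$\tau\Big(k,\sum s_i\Big)\le K\Big(\sum c_i+2\Big).\tag{4.1}$$

Consider a nondeterministic Turing machine confined to the cells of its input word. It guesses $j$, computes $\tau_j$, and accepts if the word is $\tau_j$-paid. It rejects if it runs out of space. For fixed $j$ the test takes logarithmic space, so:

**M1)** Every accepted word is $\tau$-paid.

**M2)** For each $j$ there is $n_j\ge2$ such that every $\tau_j$-paid word of length at least $n_j$ is accepted.

For the Euclidean norm, the machine instead tests (4.1) directly, by squaring. Then M2 holds with $\tau_j=\tau$.

A *tape* is a word of at least two tape symbols. Each symbol records an input letter, which is never changed, and a work symbol. Exactly one also records the head and its state. The first and last symbols, and no others, carry the flags "first" and "last."

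Let $\mathcal R$ consist of the following pairs $(C,C')$ of words of equal length.

- *Move:* $C'$ follows from the tape $C$ by one move of the machine.
- *Deletion:* $C$ is an accepting tape of length at least three, and $C'$ is $0$ followed by the initial tape for the input with its first letter removed.

Read as words of symbol pairs, the members of $\mathcal R$ form a regular language. Choose a nondeterministic finite automaton for it in which every transition lies on an accepting path. We arrange that it has one initial state, which is never re-entered, and one final state, which is never left. Give both the name $0$.

The breaking states are $\rightarrow,\uparrow,\downarrow$. The silent states are the letters, the tape symbols, and the remaining automaton states. The following *tiles* are legal.

| Tile | $(W,E,S,N)$ | $V$ |
|---|---|---|
| blank | $(0,0,0,0)$ | $0$ |
| flat | $(\rightarrow,\rightarrow,0,(0,c))$ | $Kc$ |
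| rise, lower half | $(\rightarrow,0,0,\uparrow)$ | $0$ |
| rise, upper half | $(0,\rightarrow,\uparrow,(1,c))$ | $Kc$ |
| fall, upper half | $(\rightarrow,0,\downarrow,(-1,c))$ | $Kc$ |
| fall, lower half | $(0,\rightarrow,0,\downarrow)$ | $0$ |
| wire | $(0,0,a,a)$ | $0$ |
| load | $(0,0,a,z)$ | $0$ |
| machine | $(q,q',z,z')$ | $0$ |

Here $a$ is any letter, and in a load tile $z$ is any tape symbol with letter $a$. There is one machine tile for each transition from $q$ to $q'$ that reads $(z,z')$. We call the flat tile and the two upper halves *sources*.

These tiles serve boundaries with slope in $[-1,1]$. For steeper boundaries, repeat the construction for $\tau(x_2,x_1)$, using new copies of the nonzero states, and reflect it in the diagonal. This gives a second family of legal tiles.

A vertex that carries no legal tile is a *fault*, and has $V=100K$. Finally, set $b=10K$. We call this model $\mathcal M_\tau$.

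## V. The Attainable Boundary Costs

The first theorem covers every choice of orientations and positive clique energies.

**Theorem A (Polygons):** *Suppose that $V>0$ except at $(0,0,0,0)$. Then there is a norm $\tau$, with polygonal unit ball, such that $D(x)=\tau(x)+O(1)$.*

Thus nonblank cliques of zero energy are necessary for isotropy. The next theorem describes what they make possible.

**Theorem B (Tensions):** *A norm $\tau$ on $\mathbb R^2$ is the tension, in the sense of (2.3), of a line model with rational $V$ and $b$ if and only if it is computable from above. In that case it is the tension of $\mathcal M_\tau$. For the Euclidean norm, this model satisfies*

$$D(x)=|x|+O(1).$$

## VI. Restoration

Identify an $m\times m$ picture with a piecewise constant function on $\Omega=(0,1)^2$, and put

$$E_m(f)=m^{-1}\min_l U(f,l).$$

For $u$ in $SBV(\Omega)$, the space of special functions of bounded variation [1], let $S_u$ be the jump set and $t_u$ its unit tangent. Define

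$$E(u)=\int_\Omega|\nabla u|^2+\int_{S_u}\tau(t_u)\,d\mathcal H^1,$$

and set $E(u)=\infty$ outside $SBV$. In Case 1 the first term vanishes. For the Euclidean norm the second term is the length of $S_u$.

**Theorem C (Continuum Limit):** *Let $\tau$ be computable from above, and use $\mathcal M_\tau$ in either Case 1 or Case 2.*

1) *If $E_m(f_m)$ is bounded, a subsequence of $f_m$ converges in $L^1$.*
2) *If $f_m\to u$ in $L^1$, then $\liminf E_m(f_m)\ge E(u)$.*
3) *Every measurable $u:\Omega\to\Lambda$ is the $L^1$ limit of pictures $f_m$ with $\limsup E_m(f_m)\le E(u)$.*

Now let the data $g$ be the pixel averages of a measurable scene $u_0:\Omega\to[0,1]$, plus centered white Gaussian noise of variance $\sigma^2$. As in [15], a MAP estimate is a pair $(\hat f_m,\hat l_m)$ that minimizes

$$U(f,l)+\|g-f\|^2/2\sigma^2.$$

**Corollary (MAP Estimates):** *In the setting of Theorem C, fix $\lambda>0$, let $\sigma^2=m/(2\lambda)$, and let $m\to\infty$ through powers of two. With probability one, $(\hat f_m)$ is relatively compact in $L^1$, and every limit point minimizes*

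$$E(u)+\lambda\int_\Omega(u-u_0)^2$$

*among $\Lambda$-valued functions.*

In Case 2, with the Euclidean norm, this is the Mumford–Shah problem.

## VII. Concluding Remarks

As far as boundary length is concerned, hidden states can replace large neighborhoods entirely. For rational potentials, the only restriction on the tension is computability from above. The obstruction in the classical models is that every use of the line process costs energy.

All our potentials are finite, so the annealing theorem of [15] applies in Case 1. We have no useful bound on its running time. We also make no assertion about samples at positive temperature, where the entropy of the silent states matters. The least number of states that permits exact isotropy remains open.

## Appendix: Proofs of Theorems

### Background and Notation

The *chord* of a path is the vector from its first vertex to its last. Constants may depend on the model. We use two published results.

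**Compactness** [1, Theorems 4.7 and 4.8]. Suppose $u_m\in SBV(\Omega)$ are uniformly bounded, and $\int|\nabla u_m|^2+\mathcal H^1(S_{u_m})$ is bounded. Then a subsequence converges in $L^1$ to some $u\in SBV(\Omega)$, and along it $\int|\nabla u|^2\le\liminf\int|\nabla u_m|^2$.

**Density** [11], [4]. If $u$ is bounded and $E(u)<\infty$, there are $u_k\to u$ in $L^1$ with $\limsup E(u_k)\le E(u)$, such that each $S_{u_k}$ is, up to a null set, a finite union of segments. Off these segments $u_k$ is smooth with bounded derivatives. If $u$ takes values in a finite set, the $u_k$ can be chosen with values in that set.

### Proof of Theorem A

Given a drawing, let $G$ be the graph formed by its nonzero edges and the edges of $\gamma$. Divide each charge $b$ equally between the ends of its edge. Each vertex of $G$ then costs between two constants $\varepsilon>0$ and $M=\max V+b$. All other vertices cost nothing.

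Components of $G$ that miss $\gamma$ can be erased. Hence an optimal drawing exists, and its graph is connected. Fix one. Distances and balls $B(v,r)$ below refer to the graph metric of $G$.

*Step 1: Balls grow linearly.* Let $Q$ be a square of $R\times R$ lattice vertices. Switch off every edge that meets $Q$. If $\gamma$ meets $Q$, replace the part between its first and last visits by a shortest lattice path.

The new cost in $Q$ is at most $2RM$. Outside $Q$, the cost rises at no more than $4R$ vertices. Optimality gives $\varepsilon|G\cap Q|\le6MR$. Thus $|B(v,r)|\le C_1r$ for $r\ge1$.

*Step 2: Removing a ball.* Suppose $G$ contains a path $\gamma'$ from $0$ to $x$ that avoids $B(v,2R)$ and has at most $h$ edges outside $\gamma$. By Step 1, for some $r\in[R,2R]$ there are at most $2C_1$ vertices at distance $r+1$ from $v$.

Switch off all edges that meet $B(v,r)$, and replace $\gamma$ by $\gamma'$. At least $R$ vertices become free of cost, so optimality gives

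$$\varepsilon R\le2C_1M+bh.\tag{A.1}$$

Taking $\gamma'=\gamma$ shows that every vertex of $G$ is within a constant distance $R_1$ of $\gamma$.

*Step 3: The graph stays near a geodesic.* Let $\gamma_0$ be a shortest path in $G$ from $0$ to $x$. Suppose $v$ is farther than $4R$ from $\gamma_0$, where $R\ge R_1$.

The path $\gamma$ meets $B(v,2R)$. Call a maximal subpath of $\gamma$ outside this ball *long* if it leaves $B(v,3R)$. Each long subpath has at least $R$ vertices in $B(v,3R)$, so there are at most $3C_1$ of them.

Every vertex of $\gamma_0$ is within $R_1$ of a long subpath, and $0$ and $x$ lie on long subpaths. The subpaths belonging to consecutive vertices of $\gamma_0$ are joined in $G$ by a path of length at most $2R_1+1$ that avoids $B(v,2R)$. A spanning tree of these connections yields a path $\gamma'$ as in Step 2, with $h\le3C_1(2R_1+1)$. By (A.1), $R$ is bounded.

Hence every vertex of $G$ is within a constant distance $\rho$ of $\gamma_0$.

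*Step 4: Finitely many slices.* For $0<t<|\gamma_0|$, let $L_t$ be the set of vertices at distance $t$ from $0$. It lies within $2\rho$ of the $t$th vertex of $\gamma_0$. Since the lattice is bipartite, every edge of $G$ joins consecutive layers.

A *slice* is a set $L_t$ together with its incident edges in $G$. Each edge is labeled by its state, by the direction in which $\gamma$ uses it (if any), and by whether it leads to the preceding or the following layer. Up to translation, only finitely many slices occur in all optimal drawings. The cost of a slice is determined by its labels and is at least $\varepsilon$. Its *anchor* is its lexicographically first vertex.

Fix an integer $k$, to be chosen below, and form a finite directed graph. Its nodes are the translation classes of $k$ consecutive slices that occur in optimal drawings. Its links are the classes of $k+1$ consecutive slices. A link has the cost of its first slice, and the displacement from its first anchor to its second.

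Let $P$ be the convex hull of $0$ and the points $\pm y/c$, where $y$ and $c$ are the total displacement and cost of a simple cycle. An optimal drawing gives a walk in this graph, which splits into simple cycles and a bounded remainder. Therefore $x$ lies within bounded distance of $D(x)P$.

Since $D(x)\le b\|x\|_1$, the polygon $P$ contains a neighborhood of $0$. The norm $\tau$ with unit ball $P$ satisfies $\tau(x)\le D(x)+O(1)$.

*Step 5: The reverse inequality.* Using the side of $P$ that contains $x/\tau(x)$, write

$$x=\pm n_1y_1\pm n_2y_2+O(1),\qquad n_1c_1+n_2c_2\le\tau(x),$$

for two simple cycles and integers $n_i\ge0$. Lay out $n_i$ turns of the $i$th cycle as a chain of slices in the plane, read backward if its sign is negative. Start the first chain at $0$, and the second at the last anchor of the first.

Within a chain, any $k+1$ consecutive slices are a translate of part of an actual drawing. In particular, their vertex sets are disjoint. More distant slices may collide, and we remove the collisions as follows.

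Move along the combined list of slices. If the current slice shares a vertex with a later one, *jump* to the last such slice. Otherwise advance by one. At most one jump changes chains, and every other jump omits at least $k$ slices.

Discard the slices at both ends of each jump. The remaining visited slices are pairwise disjoint, and form blocks of consecutive slices of a chain. Give the edges within each block their recorded states, and switch off all other edges. Vertices in the inner slices of a block then have their recorded cliques.

The recorded directions of $\gamma$ form a flow that is conserved at these vertices and has net value $\pm1$ across the block. Its edges therefore contain a path from the first slice of the block to the last. Join these paths by shortest lattice paths, and erase loops.

Suppose there were $h$ jumps. The end slices of the blocks and the joining paths cost at most $C_2(h+1)$. Here $C_2$ is independent of $k$, because slices have bounded size and diameter. The omitted slices save at least $\varepsilon k(h-1)$.

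Choose $k\ge C_2/\varepsilon$. After connecting the end of the path to $x$, we obtain $D(x)\le\tau(x)+O(1)$. Q.E.D.

### Proof of Theorem B

We use two lemmas about $\mathcal M_\tau$. The first holds for every configuration, wherever its faults may lie.

**Lemma 1:** *Suppose $l$ has $F$ faults. Its broken edges can be divided into at most $24F$ simple paths, called arcs, and given prices $p(e)\ge0$, so that*

$$\sum_e p(e)+100KF\le U(l)$$

*and the following hold.*

a) *An interior vertex of an arc meets exactly two broken edges.*

b) *If a subpath $\pi$ of an arc has chord $y$, then $\tau(y)\le\sum_{e\in\pi}p(e)+4K$.*

c) *An arc with $n$ edges has a chord of length at least $n/2$.*

**Lemma 2:** *Let $n\ge n_j$ and $|\theta|\le1$. Suppose a path has successive displacements $(1,s_i)$, $1\le i\le n$, with $s_i\in\{-1,0,1\}$, and that $|\sum s_i-k\theta|\le1$ on every block of $k$ terms. Then its $n$ columns can be tiled so that exactly the edges of the path are broken, at cost at most*

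$$n\tau_j(1,\theta)+100Kn_j.$$

*The tiling has one entering and one leaving edge in state $\rightarrow$, and all other edges leaving these columns are off. It is blank beyond a distance from the path that depends only on $n$ and $j$.*

We first deduce the theorem from the lemmas.

*Lower bound.* Let $\gamma$ have $N$ intact edges. Cut the arcs at $0$, at $x$, and at the ends of these edges. There are at most $24F+2N+2$ pieces. By a), each piece is contained in $\gamma$ or shares no edge with it. By b) and the triangle inequality,

$$\tau(x)\le\sum_e p(e)+4K(24F+2N+2)+KN\le U(l)+bN+8K.$$

Thus $D(x)\ge\tau(x)-8K$.

*Upper bound.* By reversing the path or using the second family, we may assume $|x_2|\le x_1$. Set $\theta=x_2/x_1$ and $s_i=\lfloor i\theta\rfloor-\lfloor(i-1)\theta\rfloor$. Apply Lemma 2 to successive groups of $n$ columns, and leave the rest of the path intact. Allowing one fault at each end,

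$$D_w(x)\le\tau_j(x)+100Kn_jx_1/n+2nb+200K,$$

where $w$ depends only on $n$ and $j$. Let $|x|$, then $n$, then $j$ tend to infinity. This gives (2.3).

For the Euclidean norm, use a single group with $n=x_1$. This gives $D(x)\le|x|+O(1)$.

*Necessity.* Let a rational model have tension $\tau$, and take a drawing that attains $D_w(x)$. Switch off every edge with an end outside the slab

$$\{\xi:0<\xi\cdot x<|x|^2\}.$$

This raises $U(l)$ by $O(w+1)$. Keep a subpath of $\gamma$ that crosses the slab with its interior vertices inside it. Join its ends to $0$ and $x$, at a further cost $O(w+1)$.

The translates of the new line configuration by multiples of $x$ meet disjoint sets of vertices. Hence $D(nx)\le n[D_w(x)+C(w+1)]$ for an integer constant $C$, and so $\tau(x)\le D_w(x)+C(w+1)$. Together with (2.3), this gives

$$\tau(x)=\inf_{n,w\in\mathbb N}\frac{D_w(nx)+C(w+1)}{n}.$$

Each $D_w(nx)$ is computable by a finite search. Therefore $\tau$ is computable from above. Q.E.D.

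### Proof of Lemma 1

We treat the first family of tiles. The second is handled in the same way.

*Steps and threads.* A *step* is a flat vertex, or the two matching halves of a rise or fall. It contains one source, with a letter $(s,c)$. Its *path* is its vertical broken edge, if any, followed by its outgoing horizontal edge. This path has chord $(1,s)$.

A *thread* is a maximal vertical sequence of source, wire, load or machine vertices joined by letters or tape symbols. Its letter is constant.

Call a machine tile *deleting* if $N=0$. By the table, a thread either ends at a deleting tile or lies directly below a fault. It either begins at a step or lies directly above a fault.

*Rows.* Every automaton transition lies on an accepting path. Hence a machine tile has $W=0$ exactly when its south symbol is flagged "first," and $E=0$ exactly when that symbol is flagged "last." A deleting tile has $W=0$.

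A *row* is a maximal horizontal sequence of machine vertices joined by nonzero edges. It is *complete* if both outer edges are off. A complete row reads and writes a pair in $\mathcal R$.

An incomplete row with a deleting tile begins with that tile and ends immediately west of a fault. So at most $F$ deleting tiles lie in incomplete rows.

*Stacks.* A complete row writes a tape on its north edges, ignoring a leading $0$. If none of the vertices directly above this tape is a fault, they are all machine vertices. By the flags, they form a complete row that reads this tape.

Complete rows are thereby arranged in maximal vertical sequences, which we call *stacks*. Since $l$ has finite support, each stack has a fault directly above its last row. A fault lies directly above at most one row, so there are at most $F$ stacks.

A stack may begin with an arbitrary tape, and its first deletion proves nothing. That deletion, however, writes a genuine initial tape. If a second deletion occurs, the input on this tape has been accepted.

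All deletions after the first occupy consecutive columns, and their letters form a prefix of that accepted input. By M1, they form a $\tau$-paid word.

*Certified steps.* A step is *certified* if its thread ends at a deletion in a stack, other than the first deletion of that stack. The thread of any other step ends below a fault, in an incomplete row, or at a first deletion. Hence at most $3F$ steps are uncertified.

At most $F$ deleting tiles have threads that do not begin at a step. Removing their columns divides the certified steps into at most $2F$ *runs*. Each run consists of steps in consecutive columns that belong to one stack, and its word is $\tau$-paid.

*Runs are connected.* Consider consecutive steps of a run. Let $y$ be the height of the outgoing edge of the left step, and $y'$ the height of the incoming edge of the right step. Both threads pass through the row that deletes the left column.

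In the right column, every vertex above height $y'$, up to that row, is the upper half of a rise or a wire, load or machine tile. None of these has $W={\rightarrow}$, so $y\le y'$.

In the left column, every vertex above height $y$, up to that row, is the upper half of a fall or a wire, load or machine tile. None of these has $E={\rightarrow}$, so $y'\le y$.

Thus $y=y'$, and the paths of the steps in a run join into one simple path.

*Arcs and prices.* Take these paths as arcs. For each certified step, put the price $Kc$ on its outgoing edge. Make every remaining broken edge an arc by itself, and set all other prices to zero. The bound on the total price and properties a) and c) are immediate.

A subpath of a run with $k\ge1$ horizontal edges has a chord that differs from the corresponding $(k,\sum s_i)$ by at most two vertical units. So b) follows from (4.1). For a single edge, b) is trivial.

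It remains to count the arcs. The two families give at most $4F$ runs, and at most $12F$ edges in the paths of uncertified steps. At most $4F$ edges meet a fault.

Any other broken edge of the first family is the outgoing edge of a half of a rise or fall whose partner vertex is a fault. There are at most $2F$ of these, and likewise for the second family. The total is at most $24F$. Q.E.D.

### Proof of Lemma 2

Put $r=\tau_j(1,\theta)/K\le1$ and $c_i=\lfloor ir\rfloor-\lfloor(i-1)r\rfloor$. On each block of $k$ letters,

$$\tau_j\Big(k,\sum s_i\Big)\le k\tau_j(1,\theta)+K\le K\Big(\sum c_i+2\Big).$$

Thus the word and all its suffixes are $\tau_j$-paid.

Lay down the steps, extend their wires to a common height, and load the initial tape. Using M2, alternate accepting computations with deletions until $n_j$ letters remain. Then stop, leaving $n_j$ faults above the last tape.

The sources cost $K\lfloor nr\rfloor\le n\tau_j(1,\theta)$. There are finitely many words of length $n$, so the height is bounded in terms of $n$ and $j$. Q.E.D.

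### Proof of Theorem C

*Part 1.* Choose $l_m$ with $U(f_m,l_m)=mE_m(f_m)=O(m)$. By b) and c) of Lemma 1,

$$\#\{\text{broken edges of }l\}\le C\,U(l)\tag{A.2}$$

for every $l$. In Case 1 the jump sets of $f_m$ therefore have bounded length, and the compactness theorem applies.

In Case 2, consider the squares spanned by four adjacent pixel centers. Where all four bonds are intact, interpolate $f_m$ affinely on two triangles. Set the resulting function $u_m$ equal to zero elsewhere. By (A.2), its jump set has bounded length. Moreover,

$$\int|\nabla u_m|^2\le\sum_{e\text{ intact}}(\Delta_e f_m)^2,\qquad\|u_m-f_m\|_{L^1}\to0.$$

This proves compactness. It also shows that the limit $u$ is in $SBV$ and, along the convergent subsequence,

$$\int|\nabla u|^2\le\liminf\sum_{e\text{ intact}}(\Delta_e f_m)^2.\tag{A.3}$$

*Part 2.* Pass to a subsequence that attains the lower limit, which we may assume finite. Rescale the lattice by $1/m$.

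Let $\mu_m$ put mass $p(e)/m$ at the midpoint of each broken edge, and mass $4K/m$ at the first vertex of each arc. By Lemma 1 its total mass is at most $U(l_m)/m$. For any picture $h$, let $\nu_h$ put mass $1/m$ at the midpoint of each intact edge across which $h$ changes.

Fix $\chi\in C_c^1(\Omega)$ with $\chi\ge0$, and a vector field $\psi\in C_c^1(\Omega;\mathbb R^2)$ with $|\psi(\xi)\cdot y|\le\chi(\xi)\tau(y)$ for all $\xi,y$. We claim that every binary picture $h$ satisfies

$$\Big|\int h\operatorname{curl}\psi\Big|\le\int\chi\,d\mu_m+9K\int\chi\,d\nu_h+Cm^{-1/2}\big(1+\nu_h(\Omega)\big).\tag{A.4}$$

The integral on the left is the line integral of $\psi$ along the oriented boundary of $\{h=1\}$. Cut the arcs at the ends of the intact boundary edges. Make $O(\sqrt m)$ further cuts, so that each piece has at most $\sqrt m$ edges. By a), each piece either occurs whole in the boundary, with one orientation, or shares no edge with it.

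On each piece, replace $\psi$ and $\chi$ by their values at its first vertex. The total error is $O(m^{-1/2})$. By b), a piece then contributes at most $\chi/m$ times the sum of its price and $4K$.

The prices, and the terms $4K$ for the first piece of each arc, are covered by $\mu_m$. Each intact boundary edge causes at most two cuts, which accounts for $8K$. Its own line integral accounts for $K$. The further cuts contribute $O(m^{-1/2})$. This proves (A.4).

For $v\in BV(\Omega)$, let $|Dv|_\tau$ be the total variation, in the norm $\tau$, of the measure $Dv$ rotated by a right angle. The supremum of $\int v\operatorname{curl}\psi$ over the fields above is $\int\chi\,d|Dv|_\tau$.

In Case 1, pass to a weak limit $\mu$ of $\mu_m+b\nu_{f_m}$. Its mass is at most $\lim E_m(f_m)$. Applying (A.4) to $h=1_{\{f_m=a\}}$ gives $|D1_{\{u=a\}}|_\tau\le\mu$ for each $a\in\Lambda$. The jump sets of these indicators cover $S_u$ up to a null set, so

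$$\mu(\Omega)\ge\int_{S_u}\tau(t_u)\,d\mathcal H^1.\tag{A.5}$$

In Case 2, let $\mu$ be a weak limit of $\mu_m$. Fix rationals $\alpha<\beta$, and average (A.4) over $h=1_{\{f_m>t\}}$ with $t\in(\alpha,\beta)$. The average of $\nu_h$ has mass at most $|\Delta_e f_m|/(m(\beta-\alpha))$ at each intact edge. By the Cauchy–Schwarz inequality its total mass is bounded, and in the limit

$$\int\chi\,d|Dv|_\tau\le\int\chi\,d\mu+C_{\alpha,\beta}\|\chi\|_{L^2}.$$

Here $v$ is $(u-\alpha)/(\beta-\alpha)$ truncated to $[0,1]$, and $C_{\alpha,\beta}$ does not depend on $\chi$.

Let $\chi$ decrease to the indicator of a compact subset of $S_u$. Such a set has zero area, so the last term vanishes. Hence $|Dv|_\tau\le\mu$ on $S_u$.

Wherever the two traces of $u$ lie on opposite sides of $[\alpha,\beta]$, the function $v$ has a unit jump with the same tangent. Countably many such sets cover $S_u$ up to a null set, so (A.5) holds again. Adding (A.3) completes Part 2.

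*Part 3.* We may assume $E(u)<\infty$. By density and a diagonal argument, it suffices to treat the polygonal approximations of $u$. Subdivide their segments so that they meet one another and the frame only at endpoints.

Sample such a function at the pixel centers, shifted slightly to avoid the segments. In Case 2, truncate the values to $[0,1]$, which can only lower the energy. Break exactly the bonds that meet a segment. The intact bonds cost nothing in Case 1. In Case 2 their cost, divided by $m$, has upper limit at most $\int|\nabla u|^2$.

Away from its ends, each segment gives a path of broken edges as in Lemma 2, or the reflection of one. Divide it into groups of $n$ steps, and tile each group by that lemma.

For fixed $n$ and $j$, these tilings have bounded extent. Thus only a bounded number of groups, independently of $m$, conflict with another segment or with the frame. Omit those tilings, and give all remaining broken edges any breaking state. This creates a bounded number of further faults. Consequently,

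$$\limsup_m\frac{U(l_m)}m\le\int_{S_u}\tau_j(t_u)\,d\mathcal H^1+\frac{100Kn_j}{n}\,\mathcal H^1(S_u).$$

Let $n\to\infty$ and then $j\to\infty$. Q.E.D.

### Proof of the Corollary

Write $\eta$ for the noise. After minimizing over $l$, dividing by $m$, and dropping terms that do not involve $f$, the posterior energy is

$$E_m(f)+\lambda\int(f-u_0)^2-\frac{2\lambda}{m^2}\sum_i\eta_if_i.$$

By the Gaussian tail bound and the Borel–Cantelli lemma, the following holds almost surely for all large $m$: on every dyadic block of side $k$, the average of $\eta$ has absolute value at most $C\sigma\sqrt{\log m}/k$.

Let $f^{(k)}$ be the average of $f$ over these blocks, and let $A=\sum_e|\Delta_e f|$. The discrete Poincaré inequality gives

$$\sum_i|f_i^{(k)}-f_i^{(2k)}|\le CkA.$$

By (A.2) and the Cauchy–Schwarz inequality, $A\le Cm(1+E_m(f))$. Summing over the dyadic scales,

$$\frac1{m^2}\Big|\sum_i\eta_if_i\Big|\le\frac{C\sigma\sqrt{\log m}}{m^2}\,(m+A\log m)=o(1)\big(1+E_m(f)\big),$$

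uniformly in $f$.

Comparison with a constant picture now bounds $E_m(\hat f_m)$, and Part 1 of Theorem C gives compactness. Comparison with the pictures of Part 3, together with Part 2, shows that every limit point is a minimizer. Q.E.D.

## References

[1] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford: Oxford Univ. Press, 2000.

[2] R. Berger, "The undecidability of the domino problem," *Mem. Amer. Math. Soc.*, no. 66, 1966.

[3] Y. Boykov and V. Kolmogorov, "Computing geodesics and minimal surfaces via graph cuts," in *Proc. Int. Conf. Comput. Vision*, 2003.

[4] A. Braides, S. Conti, and A. Garroni, "Density of polyhedral partitions," *Calc. Var. Partial Differential Equations*, vol. 56, 2017.

[5] A. Braides and L. Kreutz, "Design of lattice surface energies," *Calc. Var. Partial Differential Equations*, vol. 57, 2018.

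[6] Z. Cai, K. Chen, S. Du, A. Filtser, S. Pettie, and D. Skora, "The squishy grid problem," arXiv:2507.23105, 2025.

[7] A. Chambolle, "Image segmentation by variational methods: Mumford and Shah functional and the discrete approximations," *SIAM J. Appl. Math.*, vol. 55, 1995.

[8] A. Chambolle, "Finite-differences discretizations of the Mumford–Shah functional," *Math. Model. Numer. Anal.*, vol. 33, 1999.

[9] A. Chambolle and G. Dal Maso, "Discrete approximation of the Mumford–Shah functional in dimension two," *Math. Model. Numer. Anal.*, vol. 33, 1999.

[10] A. Chambolle and L. Kreutz, "Crystallinity of the homogenized energy density of periodic lattice systems," arXiv:2106.08111, 2021.

[11] G. Cortesani and R. Toader, "A density result in SBV with respect to non-isotropic energies," *Nonlinear Anal.*, vol. 38, 1999.

[12] B. Durand, A. Romashchenko, and A. Shen, "Fixed-point tile sets and their applications," *J. Comput. Syst. Sci.*, vol. 78, 2012.

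[13] T. Fritz, "Velocity polytopes of periodic graphs and a no-go theorem for digital physics," *Discrete Math.*, vol. 313, 2013.

[14] L. Gayral, M. Sablik, and S. Taati, "Characterisation of the set of ground states of uniformly chaotic finite-range lattice models," arXiv:2302.07326, 2023.

[15] S. Geman and D. Geman, "Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. PAMI-6, pp. 721–741, 1984.

[16] M. Hochman and T. Meyerovitch, "A characterization of the entropies of multidimensional shifts of finite type," *Ann. of Math.*, vol. 171, 2010.

[17] S. R. Kulkarni and S. K. Mitter, "Some discrete approximations to a variational method for image segmentation," M.I.T. Rep. LIDS-P-2014, 1991.

[18] H. Künsch, S. Geman, and A. Kehagias, "Hidden Markov random fields," *Ann. Appl. Probab.*, vol. 5, 1995.

[19] M. Latteux and D. Simplot, "Context-sensitive string languages and recognizable picture languages," *Inform. and Comput.*, vol. 138, 1997.

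[20] D. Mumford and J. Shah, "Optimal approximations by piecewise smooth functions and associated variational problems," *Comm. Pure Appl. Math.*, vol. 42, 1989.

[21] M. Ruf, "Discrete stochastic approximations of the Mumford–Shah functional," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 36, 2019.
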